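# A Short Proof of the Rate-Optimal Guarantees for Adversarial Linear CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online learning in linear constrained Markov decision processes (CMDPs) whose transitions are unknown and whose losses and constraints are chosen by an adversary. Yu, Wei, and Lee (2026) proved that a primal-dual algorithm has regret and constraint violation $\widetilde{\mathcal O}(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4)$ without Slater's condition. They also proved the same bound on hard constraint violation for a variant. We give one short proof of both theorems, leaving the algorithms and their parameters unchanged.

The proof separates the primal and dual analyses. The primal part holds for arbitrary nonnegative dual weights and rests on one two-sided Bellman inequality. The dual part uses a potential whose derivative is the clipped dual variable itself, so it never has to show that clipping is inactive. Only standard concentration inequalities are quoted. As a by-product, the hard violation guarantee also holds for a one-line dual update with neither a regularizer nor clipping.

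## 1 Introduction

In safe reinforcement learning, an agent must keep its loss small while respecting a budget on a second cost. CMDPs are the usual model for this task (Altman, 1999). Linear structure makes the model tractable when the state space is large (Jin et al., 2020), and adversarial losses and constraints allow the task to change between episodes.

For adversarial linear MDPs without constraints, Sherman et al. (2023) obtained $\widetilde{\mathcal O}(\sqrt K)$ regret over $K$ episodes under full information. Cassel and Rosenberg (2024) replaced their warm-up phase by feature contraction. With stochastic constraints, Yu, Bae, and Lee (2026b) obtained $\widetilde{\mathcal O}(K^{3/4})$ regret and violation. Yu, Wei, and Lee (2026) then reached $\widetilde{\mathcal O}(\sqrt K)$, even for adversarial constraints and without Slater's condition.

To our knowledge, theirs is the only existing proof of this result. Its appendices state 34 lemmas, 14 of which are quoted from other papers. We show that several layers of that argument can be removed.

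**Main Contributions.** Table 1 compares the two proofs.

- We prove both theorems of Yu, Wei, and Lee (2026) for their own algorithms (Theorem 1). The proof has seven short lemmas. It quotes only the self-normalized martingale bound and the inequalities of Hoeffding and Azuma.
- We replace the exponential Lyapunov function by the integral of the clipped dual variable. This removes the first-hitting-time argument that rules out clipping.
- We derive optimism, the bias bound, and the comparison with the best policy from one pointwise inequality. No auxiliary MDP or value difference lemma is needed.
- Our primal analysis places no upper bound on the dual weights, so it also covers a simpler algorithm (Theorem 6).

**Table 1.** Comparison of the two analyses.

| Step | Yu, Wei, and Lee (2026) | This paper |
|---|---|---|
| Covered function class | Depends on the clipping level | Independent of the dual weights |
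| Membership in the class | Induction on steps inside an induction on episodes | One induction on steps |
| Value comparison | Contracted MDPs and a value difference lemma | One inequality (Lemma 2) |
| Epochs and bonuses | Three quoted determinant lemmas | One telescoping sum (Lemma 7) |
| Clipping | Shown inactive by contradiction | Built into the potential (Lemma 5) |
| Hard violation | Six further lemmas | Same proof |

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{z,0\}$, and $\|x\|_A=\sqrt{x^\top Ax}$. The norm $\|\cdot\|$ is Euclidean. The probability vector proportional to $(e^{z_a})_a$ is $\mathrm{softmax}(z)$.

**Adversarial CMDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. There are $K$ episodes of length $H$, all starting at $s_1$. Before episode $k$, the agent chooses a Markov policy $\pi^k$. At step $h$ it draws $a_h^k\sim\pi_h^k(\cdot|s_h^k)$ and moves to $s_{h+1}^k\sim\mathbb P_h(\cdot|s_h^k,a_h^k)$, where $\mathbb P$ is unknown. After the episode it sees the loss and constraint functions $f_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$, which an adversary may choose adaptively.

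Put $\mathbb P_hV(s,a)=\sum_{s'}\mathbb P_h(s'|s,a)V(s')$. For $\ell\in\{f,g\}$, the values of a policy $\pi$ are given by $V^\pi_{\ell^k,H+1}=0$ and

$$
Q^\pi_{\ell^k,h}=\ell_h^k+\mathbb P_hV^\pi_{\ell^k,h+1},\qquad V^\pi_{\ell^k,h}(s)=\pi_h(\cdot|s)^\top Q^\pi_{\ell^k,h}(s,\cdot).
$$

Fix a budget $b\in[0,H]$. We assume that some Markov policy satisfies $V^\pi_{g^k,1}(s_1)\le b$ for every $k$. Among such policies, $\pi^\star$ minimizes $\sum_kV^\pi_{f^k,1}(s_1)$. Performance is measured by

$$
\begin{aligned}
\mathrm{Regret}(K)&=\sum_{k=1}^K\big(V^{\pi^k}_{f^k,1}(s_1)-V^{\pi^\star}_{f^k,1}(s_1)\big),\\
\mathrm{Violation}(K)&=\sum_{k=1}^K\big(V^{\pi^k}_{g^k,1}(s_1)-b\big),\\
\mathrm{Violation}_{\mathrm{Hard}}(K)&=\sum_{k=1}^K\big[V^{\pi^k}_{g^k,1}(s_1)-b\big]_+.
\end{aligned}
$$

**Linear CMDPs.** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\ell_h^k=\phi^\top\theta_{\ell,h}^k$ and $\mathbb P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s')$. The vectors $\theta_{\ell,h}^k$ are revealed after episode $k$. The normalization is

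$$
\|\phi\|\le1,\qquad \|\theta_{\ell,h}^k\|\le\sqrt d,\qquad \Big\|\sum_{s'}|\mu_h(s')|\Big\|\le\sqrt d,
$$

with entrywise absolute values. We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\mu_hV=\sum_{s'}\mu_h(s')V(s')$.

## 3 Difficulty and Our Approach

In the original proof, concentration and dual stability are linked. The value estimates must lie in a class with a small covering number, and the class used there grows with the largest possible dual variable. The dual variable is therefore clipped: $Y_k=\min\{\Phi'(Z_k),K^8\}$, where $\Phi(z)=e^{\gamma z}-1$. But the drift of $\Phi$ involves $\Phi'(Z_k)$, whereas the primal bound involves $Y_k$. To identify the two, the whole analysis is run up to the first clipping time, a contradiction is derived, and the analysis is then applied again.

We cut this link at both ends. On the primal side, the policy is a softmax of a *weighted average* of past $Q$-estimates, with inverse temperature at most $\sqrt K$. Large dual weights change the average but cannot make it large. The abstract of Yu, Wei, and Lee (2026) announces this normalization effect, although their covering argument uses $Y_k\le K^8$ instead.

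On the dual side, we use the potential

$$
\Psi(z)=\int_{-\infty}^z\min\{\gamma e^{\gamma t},K^8\}\,dt. \tag{1}
$$

Then $\Psi'(Z_k)=Y_k$ whether or not clipping occurs. The function $\Psi$ obeys the same drift inequality as an exponential, and its linear tail is steep enough to bound $Z_{K+1}$.

A second source of length is feature contraction, which the earlier analyses treat through an auxiliary MDP with sub-probability transitions. We compare the estimates directly with the true value functions. The contraction then appears as a factor in $[0,1]$ in a backward recursion, where it can be dropped.

## 4 Algorithm

### 4.1 Description of Algorithm 1

We restate the two algorithms of Yu, Wei, and Lee (2026) together. The *cumulative version* is their Algorithm 1, and the *hard version* is their variant for hard constraint violation. With $\iota=\log(2HK/\delta)$, the parameters are

$$
\beta_p=187dH\sqrt\iota,\qquad \beta_R=2H^2(\log|\mathcal A|+20)\sqrt{dH\log(2K)},\qquad \gamma=\min\Big\{\frac1{36H\sqrt K},\frac1{6\beta_R}\Big\}.
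$$

Define

$$
\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \hat\mu_h^kV=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(s_{h+1}^\tau),\qquad \rho(x)=\frac1{1+K^{4x-1}}.
$$

**Algorithm 1.** Start with $m=0$, $Z_1=0$, and $Y_1=\gamma$. For $k=1,\dots,K$:

1. **Epoch.** If $k=1$, or if $\det\Lambda_h^k\ge2\det\Lambda_h^{k(m)}$ for some $h$, start a new epoch. That is, increase $m$ by one, set $k(m)=k$, reset $\pi^k$ to the uniform policy, and define for all $h$
$$
x_h^m(s,a)=\beta_p\|\phi(s,a)\|_{(\Lambda_h^{k(m)})^{-1}},\qquad \rho_h^m(s,a)=\rho(x_h^m(s,a)).
$$

2. **Estimation.** Play $\pi^k$ and set $\hat V_{\ell,H+1}^k=0$. For $h=H,\dots,1$ and $\ell\in\{f,g\}$, let
$$
w_{\ell,h}^k=\theta_{\ell,h}^k+\hat\mu_h^k\hat V_{\ell,h+1}^k,\qquad \hat Q_{\ell,h}^k=\rho_h^m\cdot(\phi^\top w_{\ell,h}^k-x_h^m),\qquad \hat V_{\ell,h}^k(s)=\pi_h^k(\cdot|s)^\top\hat Q_{\ell,h}^k(s,\cdot).
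$$

3. **Weight.** Let $\chi_k=1$ in the cumulative version and $\chi_k=\mathbf 1\{\hat V_{g,1}^k(s_1)\ge b\}$ in the hard version. Set
$$
y_k=\chi_kY_k,\qquad v_k=\chi_k\big(\hat V_{g,1}^k(s_1)-b\big).
$$

4. **Adaptive Follow-the-Regularized-Leader (FTRL).** With $\alpha_k=\frac H2\sqrt{\sum_{\tau=k(m)}^k(1+y_\tau)^2}$, set
$$
\pi_h^{k+1}(\cdot|s)=\mathrm{softmax}\Big(-\frac1{\alpha_k}\sum_{\tau=k(m)}^k\big(\hat Q_{f,h}^\tau+y_\tau\hat Q_{g,h}^\tau\big)(s,\cdot)\Big).
$$

5. **Dual update.** With $S_k=\sqrt{\sum_{\tau\le k}Y_\tau^2}$, set
$$
R_k=108\gamma H^2+\beta_R\frac{Y_k}{S_k},\qquad Z_{k+1}=Z_k+v_k-R_k,\qquad Y_{k+1}=\min\{\gamma e^{\gamma Z_{k+1}},K^8\}.
$$

Only the notation differs from the original. Their sigmoid factor $\sigma(-4\beta_p\log K\,\|\phi\|_{(\Lambda_h^{k(m)})^{-1}}+\log K)$ equals $\rho_h^m$, and Step 4 is the closed form of their entropy-regularized update. In particular, the running time is still independent of $|\mathcal S|$.

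### 4.2 Main Result of Algorithm 1

Let

$$
B=4H\beta_p\sqrt{dK\iota}+192\,dH^2\beta_p^2\,\iota,\qquad \Gamma=\beta_R\sqrt K,\qquad \kappa=\log(K^9/\gamma).
$$

**Theorem 1** (Theorems 4 and 9 of Yu, Wei, and Lee, 2026, with explicit bounds). *Fix $H\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the cumulative version of Algorithm 1 satisfies*

$$
\mathrm{Regret}(K)\le B+\Gamma,\qquad \mathrm{Violation}(K)\le B+4\kappa\Gamma.
$$

*The hard version satisfies the same statement with $\mathrm{Violation}_{\mathrm{Hard}}(K)$ in place of $\mathrm{Violation}(K)$. Up to polylogarithmic factors in $d,H,|\mathcal A|,K,1/\delta$, each bound is of order*

$$
\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4.
$$

**Comparison.** The assumptions, algorithms, and rates are those of the original theorems. We retain a covering argument and the cancellation for which $R_k$ was designed. We do not use any lemma of the original paper.

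## 5 Analysis of Algorithm 1

If $K<\beta_p$, all three performance measures are at most $HK\le B$. We therefore assume from now on that $K\ge\beta_p$. This gives

$$
K\ge187dH,\qquad \beta_R\ge80H,\qquad 1/\gamma\le\Gamma,\qquad \iota,\kappa\ge1. \tag{2}
$$

Let $E$ be the set of epochs and $K(m)$ the set of episodes in epoch $m$. Appendix C defines a good event $\mathcal E_g$ of probability at least $1-\delta$. The lemmas of this section are proved in Appendix D.

Write $\widehat{\mathrm{Reg}}=\sum_k\big(\hat V_{f,1}^k(s_1)-V^{\pi^\star}_{f^k,1}(s_1)\big)$. Our goal is the key relation

$$
\widehat{\mathrm{Reg}}+\Psi(Z_{K+1})\le\Gamma. \tag{3}
$$

It bounds $\widehat{\mathrm{Reg}}$ because $\Psi\ge0$, and it bounds $Z_{K+1}$ because $\widehat{\mathrm{Reg}}\ge-2HK$.

We begin with the primal side. The probability bound for $\mathcal E_g$ and the next three lemmas use only Steps 1, 2, and 4. They hold for **any** weights $y_k\ge0$ determined by the history through episode $k$. Define

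$$
\varepsilon_h^m=H(1-\rho_h^m)+2\rho_h^mx_h^m.
$$

**Lemma 2.** *On $\mathcal E_g$, the following holds for all $m\in E$, $k\in K(m)$, $h\in[H]$, and $\ell\in\{f,g\}$. We have $\|\hat Q_{\ell,h}^k\|_\infty\le H$, and every Markov policy $\pi$ satisfies, pointwise on $\mathcal S\times\mathcal A$,*

$$
0\le\big(Q^\pi_{\ell^k,h}-\hat Q_{\ell,h}^k\big)-\rho_h^m\,\mathbb P_h\big(V^\pi_{\ell^k,h+1}-\hat V_{\ell,h+1}^k\big)\le\varepsilon_h^m. \tag{4}
$$

Taking $\pi=\pi^k$ in (4) shows that the estimates are optimistic and have small total bias.

**Lemma 3.** *On $\mathcal E_g$, for each $\ell\in\{f,g\}$, the numbers $V^{\pi^k}_{\ell^k,1}(s_1)-\hat V_{\ell,1}^k(s_1)$, $k\in[K]$, are nonnegative and sum to at most $B$.*

Taking $\pi=\pi^\star$ gives the first ingredient of (3).

**Lemma 4.** *On $\mathcal E_g$,*

$$
\widehat{\mathrm{Reg}}+\sum_{k=1}^Ky_k\big(\hat V_{g,1}^k(s_1)-b\big)\le\frac\Gamma2+\frac{\beta_R}2\sqrt{\sum_{k=1}^Ky_k^2}.
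$$

The second ingredient is a deterministic property of Step 5.

**Lemma 5.** *For any $v_1,\dots,v_K\in[-2H,2H]$, the dual update satisfies*

$$
\Psi(Z_{K+1})\le1+\sum_{k=1}^KY_kv_k-\frac{\beta_R}2S_K,\qquad \sum_{k=1}^Kv_k\le\frac{\Psi(Z_{K+1})}{K^8}+3\kappa\Gamma.
$$

In both versions of Step 3,

$$
y_k\big(\hat V_{g,1}^k(s_1)-b\big)=Y_kv_k,\qquad 0\le y_k\le Y_k. \tag{5}
$$

Adding Lemma 4 to the first inequality of Lemma 5 therefore gives (3).

## 6 Extension to a Simpler Dual Update

Since Lemmas 2–4 allow arbitrary weights, other dual updates can be substituted. The following one is a product form of the exponential rule of Sinha and Vaze (2024). It removes $Z_k$, $R_k$, $\gamma$, and the clipping from the algorithm, and it removes Lemma 5 from the proof.

**Theorem 6.** *Fix $H\ge2$ and $\delta\in(0,1)$. Run the hard version of Algorithm 1 with $Y_1=1$ and with Step 5 replaced by*

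$$
Y_{k+1}=Y_k(1+v_k/\Gamma).
$$

*Then, with probability at least $1-\delta$,*

$$
\mathrm{Regret}(K)\le B+\Gamma,\qquad \mathrm{Violation}(K)\le\mathrm{Violation}_{\mathrm{Hard}}(K)\le B+2\Gamma\log K.
$$

The proof is in Appendix E.

## 7 Conclusion

The rate-optimal guarantees for adversarial linear CMDPs follow from a primal bound valid for all nonnegative weights and a scalar inequality for the dual update. A potential matched to the clipped dual variable lets the two be added directly, for cumulative and hard violation alike. The argument still requires full-information feedback, and it does not improve the polynomial dependence on $d$ and $H$.

## Appendix A: Related Work

**CMDPs with Linear Function Approximation.** Algorithm 1, including the indicator $\chi_k$, and the rates in Theorem 1 are due to Yu, Wei, and Lee (2026). They build on Yu, Bae, and Lee (2026b). Linear mixture CMDPs with adversarial rewards are treated by Yu, Bae, and Lee (2026a). Zhou (2026) bounds strong regret and strong violation in linear CMDPs without strict feasibility.

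**Policy Optimization in Linear MDPs.** Running an experts algorithm at every state goes back to Even-Dar et al. (2009). Lemma 9 follows the covering method of Jin et al. (2020), and determinant doubling comes from Abbasi-Yadkori et al. (2011). Cassel and Rosenberg (2024) introduced the sigmoid contraction and bounds of the type (6) below. Our inequality (4) extracts what is needed from their contracted-MDP argument.

**Constrained and Adaptive Online Learning.** Relations of the form (3), with an exponential potential, are due to Sinha and Vaze (2024). Appendix E adapts their argument. The regularizer $R_k$ and the cancellation in Lemma 5 come from Yu, Lee, and Lee (2026). They also explain why, in convex optimization, a comparator that is feasible in every round makes the regularizer unnecessary.

Continuing a convex function linearly is an old device, familiar from the loss of Huber (1964). Our contribution in (1) is its use to bypass the clipping argument. Lemma 8 is a standard result. We prove it by the mixability-gap method of de Rooij et al. (2014), and we handle the lagged step size as in Orabona and Pál (2018).

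## Appendix B: Additional Preliminaries

### B.1 Contraction and Epochs

For $x\ge0$, we have $\rho(x)\in[0,1]$ and

$$
4x\rho(x)\le1,\qquad 1-\rho(x)\le64x^2+K^{-1/2},\qquad |\rho'(x)|\le\log K. \tag{6}
$$

The first bound is $K^t\ge t$ at $t=4x-1$. The second is trivial for $x\ge1/8$, and otherwise $1-\rho(x)\le K^{4x-1}\le K^{-1/2}$. The third follows from $\rho'=-4\rho(1-\rho)\log K$.

**Lemma 7.** *We have $|E|\le2dH\log(2K)$, and for each $h$,*

$$
\sum_{m\in E}\sum_{k\in K(m)}x_h^m(s_h^k,a_h^k)^2\le3d\beta_p^2\iota.
$$

*Proof.* Put $k(|E|+1)=K+1$ and $r_h^m=\det\Lambda_h^{k(m+1)}/\det\Lambda_h^{k(m)}$. At the last episode $k$ of an epoch, the determinant has not yet doubled. The next update multiplies it by $1+\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2$. Hence $1\le r_h^m\le4$, and telescoping gives

$$
\sum_{m\in E}\log r_h^m=\log\det\Lambda_h^{K+1}\le d\log(2K). \tag{7}
$$

Every epoch but the last has $r_h^m\ge2$ for some $h$. Thus $(|E|-1)\log2\le dH\log(2K)$, which implies the first claim.

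Next let $\Lambda=\Lambda_h^{k(m)}$ and $A=\sum_{k\in K(m)}\Lambda^{-1/2}\phi_h^k(\phi_h^k)^\top\Lambda^{-1/2}$. Since $A$ is positive semidefinite and $r-1\le3\log r$ on $[1,4]$,

$$
\sum_{k\in K(m)}\|\phi_h^k\|_{\Lambda^{-1}}^2=\operatorname{tr}A\le\det(I+A)-1=r_h^m-1\le3\log r_h^m.
$$

Summing over $m$ and using (7) proves the second claim. ∎

### B.2 Adaptive FTRL

**Lemma 8.** *Let $\nabla_1,\dots,\nabla_T\in\mathbb R^n$ satisfy $\|\nabla_t\|_\infty\le L_t$, where $L_t>0$. Put $G_t=\sum_{\tau\le t}\nabla_\tau$ and $\alpha_t=\frac12\sqrt{\sum_{\tau\le t}L_\tau^2}$. Let $p_1$ be uniform and $p_{t+1}=\mathrm{softmax}(-G_t/\alpha_t)$. Then every probability vector $p$ satisfies*

$$
\sum_{t=1}^T(p_t-p)^\top\nabla_t\le(\log n+8)\alpha_T.
$$

*Proof.* Let $F_t(\alpha)=-\alpha\log\big(\frac1n\sum_ae^{-G_t(a)/\alpha}\big)$. This lies between $\min_aG_t(a)$ and $\min_aG_t(a)+\alpha\log n$. By the power mean inequality, it is nondecreasing in $\alpha$. So for $t\ge2$,

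$$
\begin{aligned}
F_t(\alpha_t)-F_{t-1}(\alpha_{t-1})&\ge F_t(\alpha_{t-1})-F_{t-1}(\alpha_{t-1})\\
&=-\alpha_{t-1}\log\sum_ap_t(a)e^{-\nabla_t(a)/\alpha_{t-1}}\\
&\ge p_t^\top\nabla_t-\min\Big\{2L_t,\frac{L_t^2}{2\alpha_{t-1}}\Big\}.
\end{aligned}
$$

The first term in the minimum comes from $|\nabla_t(a)|\le L_t$, and the second from Lemma 11(i). Since $\alpha_t+\alpha_{t-1}\le L_t/2+2\alpha_{t-1}$, the minimum equals

$$
\frac{L_t^2}{\max\{L_t/2,\,2\alpha_{t-1}\}}\le\frac{2L_t^2}{\alpha_t+\alpha_{t-1}}=8(\alpha_t-\alpha_{t-1}).
$$

Also $F_1(\alpha_1)\ge-L_1\ge p_1^\top\nabla_1-8\alpha_1$. Summing over $t$ gives

$$
\sum_tp_t^\top\nabla_t\le F_T(\alpha_T)+8\alpha_T\le p^\top G_T+(\log n+8)\alpha_T.\qquad∎
$$

## Appendix C: Parameterization and Good Event

For $w,w'\in\mathbb R^d$, $c\in\mathbb R$, and $M\in\mathbb R^{d\times d}$, define

$$
q_{w,M}=\rho(\|M\phi\|)\big(\phi^\top w-\|M\phi\|\big),\qquad V_{w,w',c,M}(s)=\mathrm{softmax}\big(-c\,q_{w',M}(s,\cdot)\big)^\top q_{w,M}(s,\cdot).
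$$

Let $\mathcal V$ consist of the functions $V=V_{w,w',c,M}$ such that $\|V\|_\infty\le H$ and all $(d+1)^2$ scalar parameters lie in $[-K^2,K^2]$. This class is deterministic and contains $0$.

For $k\in K(m)$, put $W_k=\sum_h\varepsilon_h^m(s_h^k,a_h^k)$. Let $\mathbb E_k$ denote expectation conditional on the first $k-1$ episodes. The good event is $\mathcal E_g=\mathcal E_1\cap\mathcal E_2$, where

$$
\begin{aligned}
\mathcal E_1&=\big\{\|(\hat\mu_h^k-\mu_h)V\|_{\Lambda_h^k}\le\beta_p\ \text{ for all }k\in[K],\ h\in[H],\ V\in\mathcal V\big\},\\
\mathcal E_2&=\Big\{\sum_k\mathbb E_k[W_k]\le\sum_kW_k+3H^2\sqrt{K\iota}\Big\}.
\end{aligned}
$$

**Lemma 9.** $\Pr(\mathcal E_g)\ge1-\delta$.

*Proof.* By (6), $0\le W_k\le2H^2$. Lemma 11(ii) therefore gives $\Pr(\mathcal E_2)\ge1-\delta/2$. It remains to prove the same for $\mathcal E_1$.

*A net for $\mathcal V$.* On the parameter box, $|\phi^\top w|+\|M\phi\|\le2dK^2\le K^3$. Move each parameter by at most $t$ within the box. Then $\phi^\top w$ and $\|M\phi\|$ each move by at most $dt$. By (6) and (2), each function $q$ moves by at most $2dt+K^3dt\log K\le K^5t$, and $cq$ moves by at most $2K^7t$.

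The derivative of $p=\mathrm{softmax}(z)$ in direction $u$ has entries $p_a(u_a-p^\top u)$, so softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $V$ moves by at most $4K^{10}t+K^5t\le K^{11}t$.

Cut the box into $(2K^{14})^{(d+1)^2}$ cubes of side $K^{-12}$. From each cube that parameterizes a member of $\mathcal V$, select one such member. This gives a $1/K$-net $\mathcal N\subseteq\mathcal V$ in the supremum norm, with $\log|\mathcal N|\le60d^2\iota$.

*Concentration.* Let $\eta_h^\tau(V)=V(s_{h+1}^\tau)-\mathbb P_hV(s_h^\tau,a_h^\tau)$. The definitions give

$$
\Lambda_h^k(\hat\mu_h^k-\mu_h)V=\sum_{\tau<k}\phi_h^\tau\eta_h^\tau(V)-\mu_hV. \tag{8}
$$

For fixed $V\in\mathcal V$, Lemma 11(i) shows that $\eta_h^\tau(V)$ is $H$-sub-Gaussian given the history through $(s_h^\tau,a_h^\tau)$. Apply Lemma 10 with a union bound over $h$ and $\mathcal N$. With probability at least $1-\delta/2$, for all $k$, $h$, and $V\in\mathcal N$,

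$$
\Big\|\sum_{\tau<k}\phi_h^\tau\eta_h^\tau(V)\Big\|_{(\Lambda_h^k)^{-1}}\le H\sqrt{d\iota+2\iota+120d^2\iota}\le12dH\sqrt\iota.
$$

Passing from $\mathcal N$ to $\mathcal V$ changes each $\eta_h^\tau$ by at most $2/K$, so it adds at most $2$ to this norm. Also $\|\mu_hV\|_{(\Lambda_h^k)^{-1}}\le\|\mu_hV\|\le H\sqrt d$. By (8), the norm in $\mathcal E_1$ is at most $12dH\sqrt\iota+2+H\sqrt d\le\beta_p$. ∎

## Appendix D: Deferred Proofs for Section 5 and Theorem 1

### D.1 Proof of Lemma 2

We prove by backward induction on $h$, for all $k$ and $\ell$ at once, that

$$
\hat V_{\ell,h}^k\in\mathcal V\quad\text{and}\quad\|\hat V_{\ell,h}^k\|_\infty\le H-h+1.
$$

The assertions of the lemma are obtained during the induction step. The case $h=H+1$ is immediate, so assume the claim at step $h+1$.

Let $k\in K(m)$. By $\mathcal E_1$, the Cauchy–Schwarz inequality, and $\Lambda_h^k\succeq\Lambda_h^{k(m)}$, we have $|\phi^\top(\hat\mu_h^k-\mu_h)\hat V_{\ell,h+1}^k|\le x_h^m$. Therefore

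$$
\hat Q_{\ell,h}^k=\rho_h^m\cdot\big(\ell_h^k+\mathbb P_h\hat V_{\ell,h+1}^k-\zeta\big)\quad\text{for a function }\zeta\text{ with }0\le\zeta\le2x_h^m.
$$

By (6), $\rho_h^m\zeta\le1/2$, so $|\rho_h^m(\ell_h^k-\zeta)|\le1$. It follows that $\|\hat V_{\ell,h}^k\|_\infty\le\|\hat Q_{\ell,h}^k\|_\infty\le H-h+1$. By the Bellman equation for $\pi$, the middle expression in (4) equals

$$
(1-\rho_h^m)\,Q^\pi_{\ell^k,h}+\rho_h^m\zeta.
$$

Since $0\le Q^\pi_{\ell^k,h}\le H$, this proves (4).

It remains to show that $\hat V_{\ell,h}^k\in\mathcal V$. Let $M=\beta_p(\Lambda_h^{k(m)})^{-1/2}$, whose entries have magnitude at most $\beta_p\le K$. For each $\tau\in K(m)$, we have $\hat Q_{\ell,h}^\tau=q_{w_{\ell,h}^\tau,M}$. The induction hypothesis gives $\|w_{\ell,h}^\tau\|\le\sqrt d+KH\le K^2$.

If $k=k(m)$, the policy is uniform, and we take $c=0$ and $w'=0$. Otherwise, with sums over $k(m)\le\tau<k$, take

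$$
w'=\frac{\sum_\tau(w_{f,h}^\tau+y_\tau w_{g,h}^\tau)}{\sum_\tau(1+y_\tau)},\qquad c=\frac{\sum_\tau(1+y_\tau)}{\alpha_{k-1}}.
$$

The vector $w'$ is a convex combination, so $\|w'\|\le K^2$. The Cauchy–Schwarz inequality gives $0\le c\le2\sqrt K/H$. Because $q_{w,M}$ is affine in $w$, Step 4 reads $\pi_h^k(\cdot|s)=\mathrm{softmax}(-c\,q_{w',M}(s,\cdot))$. Hence $\hat V_{\ell,h}^k=V_{w_{\ell,h}^k,w',c,M}\in\mathcal V$. ∎

### D.2 Proof of Lemma 3

Fix $k\in K(m)$ and let $D_h=V^{\pi^k}_{\ell^k,h}-\hat V_{\ell,h}^k$. Take $\pi=\pi^k$ in (4) and average over $a\sim\pi_h^k(\cdot|s)$. The lower bound gives $D_h\ge0$ by backward induction. Since $\rho_h^m\le1$, the upper bound then gives

$$
D_h(s)\le\sum_a\pi_h^k(a|s)\big(\varepsilon_h^m+\mathbb P_hD_{h+1}\big)(s,a).
$$

Both $\pi^k$ and $\varepsilon_h^m$ are determined before episode $k$. Unrolling the recursion thus yields $D_1(s_1)\le\mathbb E_k[W_k]$.

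By (6), $\varepsilon_h^m\le2x_h^m+64H(x_h^m)^2+HK^{-1/2}$. Lemma 7 and the Cauchy–Schwarz inequality give

$$
\sum_kW_k\le2H\beta_p\sqrt{3dK\iota}+192\,dH^2\beta_p^2\,\iota+H^2\sqrt K.
$$

On $\mathcal E_2$, the sum $\sum_k\mathbb E_k[W_k]$ exceeds this by at most $3H^2\sqrt{K\iota}$. The total is at most $B$, because $\beta_p\ge187H$. ∎

### D.3 Proof of Lemma 4

Fix an epoch $m$, and define

$$
\begin{aligned}
U_h&=\sum_{k\in K(m)}\Big[\hat V_{f,h}^k-V^{\pi^\star}_{f^k,h}+y_k\big(\hat V_{g,h}^k-V^{\pi^\star}_{g^k,h}\big)\Big],\\
C_m&=(\log|\mathcal A|+8)\,\frac H2\sqrt{\sum_{k\in K(m)}(1+y_k)^2}.
\end{aligned}
$$

At each pair $(s,h)$, apply Lemma 8 to $\nabla_k=(\hat Q_{f,h}^k+y_k\hat Q_{g,h}^k)(s,\cdot)$. Lemma 2 permits the choice $L_k=H(1+y_k)$, which matches Step 4. Combining the result with the lower bound in (4), we obtain

$$
\begin{aligned}
U_h(s)&\le C_m+\sum_a\pi_h^\star(a|s)\sum_{k\in K(m)}\Big[\hat Q_{f,h}^k-Q^{\pi^\star}_{f^k,h}+y_k\big(\hat Q_{g,h}^k-Q^{\pi^\star}_{g^k,h}\big)\Big](s,a)\\
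&\le C_m+\sum_a\pi_h^\star(a|s)\,\rho_h^m(s,a)\,\mathbb P_hU_{h+1}(s,a).
\end{aligned}
$$

Since $U_{H+1}=0$ and $\rho_h^m\in[0,1]$, backward induction gives $U_h\le(H-h+1)C_m$.

Now sum $U_1(s_1)\le HC_m$ over the epochs and use $V^{\pi^\star}_{g^k,1}(s_1)\le b$. The left side of Lemma 4 is at most

$$
H\sum_{m\in E}C_m\le\frac{H^2}2(\log|\mathcal A|+8)\sqrt{|E|\sum_{k=1}^K(1+y_k)^2}\le\frac{\beta_R}2\Bigg(\sqrt K+\sqrt{\sum_{k=1}^Ky_k^2}\Bigg).
$$

The first step is the Cauchy–Schwarz inequality. The second uses Lemma 7 and the triangle inequality. ∎

### D.4 Proof of Lemma 5

By (1), $\Psi(0)=1$ and $\Psi'(Z_k)=Y_k$. The function $e^{-\gamma z}\Psi'(z)$ is nonincreasing. Hence $\Psi'(z+t)\le\Psi'(z)e^{\gamma t}$ for $t\ge0$, and the reverse inequality holds for $t\le0$. For any $u\le1/\gamma$, of either sign, integrating from $0$ to $u$ gives

$$
\Psi(z+u)-\Psi(z)\le\Psi'(z)\,\frac{e^{\gamma u}-1}\gamma\le\Psi'(z)(u+\gamma u^2),
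$$

where we used $e^r\le1+r+r^2$ for $r\le1$.

Take $z=Z_k$ and $u=v_k-R_k\le2H\le1/\gamma$. The choice of $\gamma$ ensures $\gamma R_k\le\frac1{12}+\frac16=\frac14$. Thus

$$
\gamma u^2\le2\gamma v_k^2+2\gamma R_k^2\le8\gamma H^2+R_k/2.
$$

Since $S_k\le S_K$, it follows that

$$
\Psi(Z_{k+1})-\Psi(Z_k)\le Y_k\Big(v_k+8\gamma H^2-\frac{R_k}2\Big)\le Y_kv_k-\frac{\beta_R}2\cdot\frac{Y_k^2}{S_K}.
$$

Summing over $k$ proves the first claim.

For the second, note that $\sum_kv_k=Z_{K+1}+\sum_kR_k$. We have $\Psi\ge0$ everywhere and $\Psi'=K^8$ on $[\kappa/\gamma,\infty)$. Together with (2), this gives

$$
Z_{K+1}\le K^{-8}\Psi(Z_{K+1})+\kappa/\gamma\le K^{-8}\Psi(Z_{K+1})+\kappa\Gamma.
$$

For $k\ge2$, we have $Y_k^2/S_k^2=1-S_{k-1}^2/S_k^2\le\log(S_k^2/S_{k-1}^2)$. Since $S_1=\gamma$ and $S_K^2\le K^{17}$,

$$
\sum_kY_k^2/S_k^2\le1+\log(K^{17}/\gamma^2)\le2\kappa.
$$

The Cauchy–Schwarz inequality and (2) now give $\sum_kR_k\le3H\sqrt K+\beta_R\sqrt{2K\kappa}\le2\kappa\Gamma$. ∎

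### D.5 Proof of Theorem 1

The case $K<\beta_p$ was settled in Section 5. Otherwise we work on $\mathcal E_g$, which has probability at least $1-\delta$ by Lemma 9. Lemma 2 gives $|v_k|\le2H$ and $\widehat{\mathrm{Reg}}\ge-2HK$. Adding Lemma 4 to the first inequality of Lemma 5, and using (5), yields

$$
\widehat{\mathrm{Reg}}+\Psi(Z_{K+1})\le1+\Gamma/2\le\Gamma.
$$

Since $\Psi\ge0$, Lemma 3 gives $\mathrm{Regret}(K)\le B+\widehat{\mathrm{Reg}}\le B+\Gamma$.

The same relation gives $\Psi(Z_{K+1})\le\Gamma+2HK\le K^8\Gamma$. By the second inequality of Lemma 5, $\sum_kv_k\le4\kappa\Gamma$.

Let $\Delta_k=V^{\pi^k}_{g^k,1}(s_1)-\hat V_{g,1}^k(s_1)$. By Lemma 3, $\Delta_k\ge0$ and $\sum_k\Delta_k\le B$. In the cumulative version, $V^{\pi^k}_{g^k,1}(s_1)-b=v_k+\Delta_k$. In the hard version, $v_k=[\hat V_{g,1}^k(s_1)-b]_+$, so $[V^{\pi^k}_{g^k,1}(s_1)-b]_+\le v_k+\Delta_k$. Summing over $k$ gives the bound $B+4\kappa\Gamma$ in both cases.

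Finally, $B=\mathcal O(\iota\sqrt{d^3H^4K}+\iota^2d^3H^4)$ and $\kappa\Gamma=\widetilde{\mathcal O}(\sqrt{dH^5K})$. ∎

## Appendix E: Deferred Proof for Section 6

*Proof of Theorem 6.* As before, we may assume $K\ge\beta_p$ and work on $\mathcal E_g$. Here $0\le v_k\le H\le\Gamma$, so $Y_k$ is nondecreasing and $\sum_ky_k^2\le KY_{K+1}^2$. The update telescopes to $\sum_kY_kv_k=\Gamma(Y_{K+1}-1)$. By (5), Lemma 4 therefore gives

$$
\widehat{\mathrm{Reg}}+\frac\Gamma2(Y_{K+1}-1)\le\Gamma.
$$

Hence $\widehat{\mathrm{Reg}}\le\Gamma$. Since $\widehat{\mathrm{Reg}}\ge-2HK$, we also get $Y_{K+1}\le3+4HK/\Gamma\le K$. Using $r\le2\log(1+r)$ on $[0,1]$,

$$
\sum_kv_k\le2\Gamma\sum_k\log(1+v_k/\Gamma)=2\Gamma\log Y_{K+1}\le2\Gamma\log K.
$$

As in Appendix D.5, passing from estimated to true values adds at most $B$ to each bound. ∎
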